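# Sharp last-iterate rates of a distributed method for convex minimization with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed proximal method of Ekkarntrong, Arunrat and Nimana, which minimizes a weighted sum of convex functions over the common fixed points of several operators in a compact convex set. For stepsizes $a/n^b$ with $0<b<1$, and for given bounds on the diameter and the Lipschitz constants, we determine the worst-case order of the fixed point residual and of the objective excess at the current iterate. No error bound or regularity of the constraints is assumed. The answer depends on how the constraints are represented. With the best choice of $b$, the objective excess has order $n^{-1/2}$ for compositions of a bounded number of projections with a common fixed point, $n^{-1/3}$ for such compositions of proximal mappings, and $n^{-1/4}$ for averaged operators with a fixed averaging constant. For strongly quasi-nonexpansive operators there is no uniform rate. Each of these four orders is attained in dimension at most three.

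**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Distributed optimization; Fixed point; Last iterate; Convergence rate

## 1 Introduction

Consider the minimization of a convex function over a closed convex subset of $\mathbb R^k$. When projecting onto that set is expensive, one may describe it as the fixed point set of a cheaper operator, as in Yamada's hybrid steepest descent method [13]. In a network, both the objective and the constraint are divided among users $i\in\mathcal I=\{1,\dots,m\}$. Parallel proximal methods for this situation were given by Sakurai, Jimba and Iiduka [12] and by Ekkarntrong, Arunrat and Nimana [9].

We work with the method of [9], recalled below as Algorithm 1. Fix $L,D>0$ and an integer $s\ge1$, and assume the following for each $i\in\mathcal I$.

- (A1) $T_i:\mathbb R^k\to\mathbb R^k$ is $(1/s)$-strongly quasi-nonexpansive and satisfies the demi-closedness principle.
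- (A2) $f_i:\mathbb R^k\to\mathbb R$ is convex, and it is $L$-Lipschitz on $X_0$.
- (A3) $X_0$ is compact and convex, its diameter is at most $D$, and $X:=X_0\cap\bigcap_i\operatorname{Fix}T_i\ne\emptyset$.

Given positive weights $\omega_i$ with sum one, the problem is

$$\text{minimize } F(x):=\sum_{i\in\mathcal I}\omega_if_i(x)\quad\text{subject to } x\in X. \tag{1}$$

Let $x^*$ be a solution, and put $F^*=F(x^*)$. We measure infeasibility by

$$R(x):=\sum_{i\in\mathcal I}\omega_i\|T_ix-x\|^2.$$

For stepsizes $\gamma_n=a/n^b$ with $a>0$ and $0<b<1$, Theorem 3.4 of [9] gives $\frac1n\sum_{j\le n}R(x_j)=O(n^{-b})$. This estimate concerns an average over the whole run, and it does not involve the objective. How good is the point $x_n$ that the users actually hold? Does it matter which operators they choose to represent their constraints?

We answer these questions for four nested classes of instances, $\mathsf P\subset\mathsf M\subset\mathsf N\subset\mathsf Q$.

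- **Class $\mathsf P$.** Each $T_i$ is a composition of $s$ factors, each of which is a metric projection or a convex combination of metric projections. The closed convex sets used by user $i$ have a common point.
- **Class $\mathsf M$.** Each $T_i$ is a composition of $s$ proximal mappings with a common fixed point.
- **Class $\mathsf N$.** Each $T_i$ is averaged, in the sense of (2) below. For $s=1$ this means firmly nonexpansive.
- **Class $\mathsf Q$.** Only (A1)–(A3) are required.

Identity factors are allowed. The numerical test problem of [9] belongs to $\mathsf P$. We prove matching upper and lower bounds for every entry of Table 1.

**Table 1** Worst-case orders at the $n$th iterate

| Class | $R(x_n)$ | $F(x_n)-F^*$ |
|---|---|---|
| $\mathsf P$ | $n^{-b}$ | $n^{-b}+n^{-(1-b)}$ |
| $\mathsf M$ | $n^{-b}$ | $n^{-b}+n^{-(1-b)/2}$ |
| $\mathsf N$ | $n^{-b}+n^{-1/2}$ | $n^{-b}+\min\{1,n^{b-1/2}\}$ |
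| $\mathsf Q$ | $1$ | $1$ |

The upper bounds do not depend on the dimension, the number of users or the weights. All lower bounds hold with $k\le3$ and $m\le2$, except that our example for the residual term $n^{-1/2}$ has growing dimension. The objective estimates are one-sided, which is unavoidable without regularity (Example 4.1).

The main upper bound is the first row. For operators built from projections, the choice $b=1/2$ gives $F(x_n)-F^*\le O(n^{-1/2})$ at every iterate, with no averaging and no logarithmic factor. The main lower bound is in the third row. With the same stepsizes, firmly nonexpansive operators admit no uniform objective rate, even for one user with a linear objective in $\mathbb R^3$.

The closest earlier results concern centralized methods for bilevel problems. Merchav and Sabach [10] bound the outer objective at a best iterate. Boţ, Chenchene, Csetnek and Hulett [6, Theorem 2.3] obtain the last-iterate rate $o(n^{b-1})$ when the inner function has Hölderian growth of order $r\in(1,2]$ and $b>1-1/r$. For monotone inclusions, Boţ, Chenchene and Hulett [7] obtain last-iterate objective rates under a summability condition of Attouch–Czarnecki type [1]. The exponent $1/2-b$ appears under such a condition for their unaccelerated dynamics; see [7, Section 1.1]. These geometric hypotheses also give two-sided estimates and convergence of the iterates, which we do not claim. Table 1 needs none of them.

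A further difference is that Algorithm 1 composes and averages proximal steps, so it is not in general a descent method for a penalized objective. Compare [3] for the corresponding difficulty with cyclic projections. We handle it by estimating $\|x_{n+1}-x_n\|$ through comparisons of the orbit with its own time shifts. For iterations of a fixed operator, related estimates are the rate $n^{-1/2}$ for averaged operators [8], and the rate $n^{-1}$ for products of linear orthogonal projections [2] or of two proximal mappings [5].

## 2 Preliminaries

An operator $T$ with a fixed point is *$\rho$-strongly quasi-nonexpansive* if $\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2$ for all $x$ and all $z\in\operatorname{Fix}T$. It satisfies the *demi-closedness principle* if $u_n\to u$ and $Tu_n-u_n\to0$ imply $Tu=u$. Continuous operators have this property. The condition defining class $\mathsf N$ is

$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac1s\|(x-Tx)-(y-Ty)\|^2\quad\text{for all }x,y. \tag{2}$$

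For a proper lower semicontinuous convex function $\psi$, the *Moreau envelope* is $e(x)=\min_u\{\psi(u)+\frac12\|u-x\|^2\}$. The minimizer is denoted by $\operatorname{prox}_\psi x$.

**Proposition 2.1** ([4, 11]) *The following statements hold.*

(i) *If $u=\operatorname{prox}_\psi x$, then for every $y$,*

$$\langle x-u,y-u\rangle\le\psi(y)-\psi(u), \tag{3}$$

*or equivalently,*

$$\|u-y\|^2\le\|x-y\|^2-\|x-u\|^2+2\big(\psi(y)-\psi(u)\big). \tag{4}$$

(ii) *The envelope $e$ is convex, $\nabla e=\mathrm{Id}-\operatorname{prox}_\psi$, and $\operatorname{Fix}\operatorname{prox}_\psi=\operatorname{argmin}\psi$.*

(iii) *A convex combination of proximal mappings is a proximal mapping. If finitely many proximal mappings have a common fixed point, then the fixed points of their composition are exactly their common fixed points.*

(iv) *Every monotone operator has a maximally monotone extension $A$. Its resolvent $(\mathrm{Id}+A)^{-1}$ is everywhere defined and firmly nonexpansive. Proximal mappings are such resolvents.*

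Part (iii) gives $\mathsf P\subset\mathsf M$. Part (iv) and the Cauchy–Schwarz inequality give $\mathsf M\subset\mathsf N$.

If $\psi\ge0$, then also

$$\|\operatorname{prox}_\psi x-y\|^2\le\|x-y\|^2+2e(y)\quad\text{for all }x,y. \tag{5}$$

Indeed, put $g=\nabla e(x)$. Then $\|g\|^2\le2e(x)$ and $\langle g,y-x\rangle\le e(y)-e(x)$, and (5) follows by expanding $\|x-g-y\|^2$.

The next proposition is a discrete form of the classical bound for the area of a loop by its squared $H^{1/2}$ seminorm. The idea of coarsening a Stieltjes sum goes back to Young [14].

**Proposition 2.2** *Let $(a_j)_{j\in\mathbb Z}$ be a finitely supported sequence in a Euclidean space, and let $U$ be a linear operator on that space. Then*

$$\Big|\sum_j\langle a_j,U(a_j-a_{j-1})\rangle\Big|\le\|U\|\sum_{h\in\{1,2,4,\dots\}}\frac1{2h}\sum_j\|a_{j+h}-a_j\|^2 .$$

*Proof* Put $I_h=\frac1h\sum_j\langle a_j,U(a_j-a_{j-h})\rangle$. Splitting each increment of length $2h$ in two and shifting the index gives

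$$I_{2h}-I_h=\frac1{2h}\sum_j\langle a_{j+h}-a_j,U(a_j-a_{j-h})\rangle .$$

Since $I_h\to0$, the claim follows by telescoping and the Cauchy–Schwarz inequality. □

## 3 Algorithm and convergence rates

Throughout, $\gamma_n=a/n^b$ with $a>0$ and $0<b<1$. The letter $C$ denotes constants that depend only on $s$, and also on $K$ when a constant $K$ appears in the hypothesis.

> **Algorithm 1** ([9])
>
> **Initialization:** Take $x_1\in X_0$.
>
> **Iterative step:** For $n\ge1$, set
> $$x_{n,i}=\operatorname*{argmin}_{u\in X_0}\Big\{f_i(u)+\frac1{2\gamma_n}\|u-T_ix_n\|^2\Big\}\quad(i\in\mathcal I),\qquad x_{n+1}=\sum_{i\in\mathcal I}\omega_ix_{n,i}.$$

We begin with four remarks, which also fix the notation.

(i) The objective in [9] is written as $\sum_if_i$. This is equivalent to (1) for equal weights, but in general the weights must appear. For example, if $T_i=\mathrm{Id}$ and $f_i=\frac12\|\cdot-c_i\|^2$ with $c_i\in X_0$, then $x_n\to\sum_i\omega_ic_i$.

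(ii) For fixed $h\ge1$, the difference $\gamma_j-\gamma_{j+h}$ is positive, nonincreasing in $j$, and at most $h\gamma_j/j$. Moreover, $\gamma_j\le\lambda\gamma_{j'}$ whenever $\lambda\ge1$ and $j'\le\lambda j$.

(iii) Give $(\mathbb R^k)^m$ the inner product $\sum_i\omega_i\langle u_i,v_i\rangle$, and identify $x$ with $(x,\dots,x)$. We view step $j$ as a chain

$$y_j^0=x_j,\quad y_j^1,\ \dots,\quad y_j^s=(T_ix_j)_i,\quad y_j^{s+1}=(x_{j,i})_i,\quad y_j^{s+2}=x_{j+1}.$$

Link $s+1$ is $\operatorname{prox}_{\gamma_j\mathbf f}$, where $\mathbf f(u)=\sum_i\omega_if_i(u_i)-F^*$ on $X_0^m$ and $\mathbf f=+\infty$ elsewhere. Link $s+2$ is the orthogonal projection onto the diagonal. The intermediate points are specified in (iv). Put

$$g_j^l=y_j^{l-1}-y_j^l,\qquad G_j=(g_j^l)_{l=1}^{s+2},\qquad d_j=x_{j+1}-x_j,\qquad \phi_j=\mathbf f(y_j^{s+1}),$$

with $\|G_j\|^2=\sum_l\|g_j^l\|^2$. Define $(UG)^l=\sum_{r>l}g^r$. Then $\|U\|\le s+1$ and

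$$d_j=-\sum_lg_j^l,\qquad y_j^l=x_{j+1}+(UG_j)^l. \tag{6}$$

By (A2),

$$|\phi_j|\le LD,\qquad F(x_{j+1})-F^*\le\phi_j+L\|g_j^{s+2}\|. \tag{7}$$

(iv) In class $\mathsf M$, write $T_i=\operatorname{prox}_{\psi_{i,s}}\circ\dots\circ\operatorname{prox}_{\psi_{i,1}}$ with $\min\psi_{i,l}=0$. Then $\psi_{i,l}(x^*)=0$ by Proposition 2.1. For $l\le s$, link $l$ is the proximal mapping of $\psi_l(u)=\sum_i\omega_i\psi_{i,l}(u_i)$. Let $e_{i,l}$ be the envelope of $\psi_{i,l}$, and put

$$\Psi_j=\sum_{l\le s}\psi_l(y_j^l),\qquad \Phi=\sum_{i,l}\omega_ie_{i,l},\qquad \mu(\gamma)=\max_{y\in X_0}\big\{\gamma(F^*-F(y))-\Phi(y)\big\}.$$

On $[0,\infty)$, the function $\mu$ is convex and nonnegative with $\mu(0)=0$, so it is nondecreasing. It is the kind of quantity that Attouch–Czarnecki conditions make summable along the stepsizes; see [6, Section 1.3].

For an instance outside $\mathsf M$, we take $y_j^0,\dots,y_j^s$ equally spaced on a segment and put $\Psi_j=0$ and $\mu=0$. In every case, let $B_j=\|G_j\|^2+2\Psi_j$.

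The first lemma reduces both error measures to the length of one step.

**Lemma 3.1** *Under* (A1)–(A3), *for every $j$,*

$$R(x_j)\le sB_j,\qquad B_j+2\gamma_j\phi_j\le2D\|d_j\|, \tag{8}$$

$$\gamma_j\big(F(x_{j+1})-F^*\big)\le D\|d_j\|-\mu(\gamma_j)+\tfrac12L^2\gamma_j^2. \tag{9}$$

*Proof* The first inequality is Cauchy–Schwarz. For the others, note that $\|x_j-y\|^2-\|x_{j+1}-y\|^2\le2D\|d_j\|$ for every $y\in X_0$.

Apply (4) with $y=x^*$ to all links and add. Outside $\mathsf M$, use (A1) in place of the first $s$ links. This proves (8).

In class $\mathsf M$, take any $y\in X_0$. Apply (5) to the first $s$ links and (4) to the last two. We obtain

$$2\gamma_j\phi_j+\|g_j^{s+2}\|^2\le2D\|d_j\|+2\Phi(y)+2\gamma_j(F(y)-F^*).$$

The minimum of the right side over $y$ is $2D\|d_j\|-2\mu(\gamma_j)$. Outside $\mathsf M$, the same bound follows from (8). Now (9) follows from (7) and $2\gamma_jLt-t^2\le L^2\gamma_j^2$. □

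We next compare the orbit with its shift by $h$ steps. The point is that the error caused by the changing stepsize does not grow with the length of the sum.

**Lemma 3.2** *Consider an instance in $\mathsf N$. Let $1\le p\le q$ and $h\ge1$, and suppose that $|\phi_j|\le\Delta$ for $p\le j\le q+h$. Then*

$$\|x_{q+h+1}-x_{q+1}\|^2+\sum_{j=p}^q\|G_{j+h}-G_j\|^2\le\|x_{p+h}-x_p\|^2+\frac{4h^2\Delta\gamma_p}{p}. \tag{10}$$

*Proof* Let $n=j+h$. Apply (3) to link $s+1$ at steps $j$ and $n$, testing each with the output of the other. Adding gives

$$-\langle g_n^{s+1}-g_j^{s+1},\,y_n^{s+1}-y_j^{s+1}\rangle\le(\gamma_j-\gamma_n)(\phi_n-\phi_j).$$

For the other links use firm nonexpansivity, or (2) for the first $s$ links outside $\mathsf M$. Altogether,

$$\|x_{n+1}-x_{j+1}\|^2\le\|x_n-x_j\|^2-\|G_n-G_j\|^2+2(\gamma_j-\gamma_n)(\phi_n-\phi_j).$$

Sum this over $p\le j\le q$. For $p\le r\le q$,

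$$\sum_{j=p}^r(\phi_{j+h}-\phi_j)=\sum_{j=r+1}^{r+h}\phi_j-\sum_{j=p}^{p+h-1}\phi_j\le2h\Delta .$$

By Abel summation and remark (ii), the total error is therefore at most $4h\Delta(\gamma_p-\gamma_{p+h})\le4h^2\Delta\gamma_p/p$. □

**Theorem 3.3** *For every instance in $\mathsf N$ and every $n\ge1$,*

$$R(x_n)\le C\Big(\frac{D^2}{\sqrt n}+LD\gamma_n\Big),\qquad F(x_{n+1})-F^*\le C\Big(\frac{D^2}{\gamma_n\sqrt n}+L^2\gamma_n\Big).$$

*Proof* Let $p=\lceil n/2\rceil$ and $W=\lceil\sqrt n\rceil$. For $0\le h<W$, equations (6), (7) and (10) give

$$\sum_{j=p}^n\|d_{j+h}-d_j\|^2\le C(D^2+LD\gamma_n).$$

We also have

$$d_j=\frac1W\sum_{h=0}^{W-1}(d_j-d_{j+h})+\frac{x_{j+W}-x_j}{W}.$$

Hence $\sum_{j=p}^n\|d_j\|^2\le C(D^2+LD\gamma_n)$, and some $j\in[p,n]$ satisfies $\|d_j\|^2\le C(D^2+LD\gamma_n)/n$. By (10) with $h=1$, a bound of the same form holds for $d_n$. Thus $\|d_n\|\le C(D+L\gamma_n)/\sqrt n$.

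Insert this in (8) and (9), using $|\phi_n|\le LD$ and $LD/\sqrt n\le D^2/(n\gamma_n)+L^2\gamma_n$. □

For compositions of proximal mappings the steps are shorter. The following lemma is the central estimate.

**Lemma 3.4** *Consider an instance in $\mathsf M$. Let $K\ge1$, and let $(\eta_j)$ be nonnegative and nonincreasing, with*

$$\eta_j\le K\eta_{3j},\qquad B_j+\gamma_j|\phi_j|\le K\big(D\|d_j\|+\eta_j\big)\quad\text{for all }j. \tag{11}$$

*Then $\|d_n\|\le C\big(D/n+\sqrt{\eta_n/n}\big)$ for all $n$.*

*Proof* *Step 1: an energy inequality.* Let $j\ge2$. Apply (3) to link $l$ of step $j$ with test point $y_{j-1}^l$, and add over $l$. By (6),

$$y_{j-1}^l-y_j^l=-d_j-\big(U(G_j-G_{j-1})\big)^l.$$

Consequently,

$$\|d_j\|^2\le\Psi_{j-1}-\Psi_j+\gamma_j(\phi_{j-1}-\phi_j)+\langle G_j,U(G_j-G_{j-1})\rangle. \tag{12}$$

The last term does not telescope. We bound its sum by Proposition 2.2.

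*Step 2: the last term of* (12). Fix $N\ge1$, and put

$$V_N=\sup_{j\ge N}\|d_j\|,\qquad \Lambda=DV_N+\eta_N.$$

By (11) and remark (ii),

$$B_j\le K\Lambda,\qquad\gamma_N|\phi_j|\le5K\Lambda\qquad(N\le j\le5N). \tag{13}$$

Let $\chi_j=\max\{0,1-|j-2N|/N\}$ and $a_j=\chi_jG_j$, with $G_j=0$ for $j\le0$. Then

$$a_{j+h}-a_j=\chi_j(G_{j+h}-G_j)+(\chi_{j+h}-\chi_j)G_{j+h}.$$

Suppose $h\le2N$. For the first term use (10) with $p=N$ and $q=3N$. The second term vanishes unless $N<j+h<5N$, and $|\chi_{j+h}-\chi_j|\le h/N$. With (13), this gives

$$\sum_j\|a_{j+h}-a_j\|^2\le2\min\{hV_N,D\}^2+Ch^2\Lambda/N.$$

For $h>2N$, the same sum is at most $4\sum_j\|a_j\|^2\le CN\Lambda$. When $h$ runs over the powers of two, we have

$$\sum_h\frac{\min\{hV_N,D\}^2}{h}\le4DV_N,\qquad\sum_{h\le2N}\frac hN\le4,\qquad\sum_{h>2N}\frac Nh\le1.$$

Proposition 2.2 therefore yields $\big|\sum_j\langle a_j,U(a_j-a_{j-1})\rangle\big|\le C\Lambda$. Moreover,

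$$\langle a_j,U(a_j-a_{j-1})\rangle=\chi_j^2\langle G_j,U(G_j-G_{j-1})\rangle+\chi_j(\chi_j-\chi_{j-1})\langle G_j,UG_{j-1}\rangle.$$

The final terms have absolute sum at most $C\Lambda$ by (13). Hence

$$\sum_j\chi_j^2\langle G_j,U(G_j-G_{j-1})\rangle\le C\Lambda. \tag{14}$$

*Step 3: a recursion for $V_N$.* Multiply (12) by $\chi_j^2$ and sum. The sequences $\chi_j^2$ and $\chi_j^2\gamma_j$ have total variation at most $2$ and $3\gamma_N$, respectively. Summation by parts, (13) and (14) give $\sum_j\chi_j^2\|d_j\|^2\le C\Lambda$.

Since $\sum_j\chi_j^2\ge N/2$, some $p\in(N,3N)$ satisfies $\|d_p\|^2\le C\Lambda/N$. By (13) and (10) with $h=1$,

$$\|d_n\|^2\le C(DV_N+\eta_N)/N\qquad(3N\le n\le5N).$$

The right side is nonincreasing in $N$, and the intervals $[3N',5N']$ with $N'\ge N$ cover all integers $n\ge3N$. Thus

$$V_{3N}^2\le C(DV_N+\eta_N)/N. \tag{15}$$

*Step 4: solving the recursion.* Put $t_N=D/N+\sqrt{\eta_N/N}$ and $r_N=V_N/t_N$. Then $r_1\le1$, and $t_N\le Ct_{3N}$ by (11). Inequality (15) gives $r_{3N}^2\le C_0(r_N+1)$ with $C_0=C_0(s,K)$. By induction, $r_N\le C_0+1$ whenever $N$ is a power of three.

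For arbitrary $n$, choose such an $N$ with $N\le n<3N$. Then $\|d_n\|\le V_N\le Ct_{3N}\le Ct_n$. □

**Theorem 3.5** *For every instance in $\mathsf M$ and every $n\ge1$,*

$$R(x_n)\le C\Big(\frac{D^2}n+LD\gamma_n\Big),\qquad F(x_{n+1})-F^*\le C\Big(\frac{D^2}{n\gamma_n}+\sqrt{\frac{LD^3}{n\gamma_n}}\Big)+\frac{L^2\gamma_n}2 .$$

*Proof* By (7) and (8), condition (11) holds with $\eta_j=LD\gamma_j$ and $K=3$. Insert the conclusion of Lemma 3.4 in (8) and (9). □

So far we have discarded the negative term $-\mu(\gamma_n)$ in (9). For projections, the step length is controlled by this same quantity, and the two effects cancel.

**Theorem 3.6** *Consider an instance in $\mathsf M$, and put $\eta(\gamma)=\mu(\gamma)+L^2\gamma^2$. If $\eta(2\gamma)\le K\eta(\gamma)$ for all $\gamma>0$, then*

$$F(x_{n+1})-F^*\le\frac{CD^2}{n\gamma_n}+\frac32L^2\gamma_n\quad\text{for all }n\ge1. \tag{16}$$

*Every instance in $\mathsf P$ satisfies the hypothesis with $K=4$.*

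*Proof* We verify (11) for $\eta_j=\eta(\gamma_j)$, with a constant depending only on $s$ and $K$. The function $\eta$ is nondecreasing, so $\eta_j\le\eta(4\gamma_{3j})\le K^2\eta_{3j}$.

The definition of the envelope and (6) give

$$\Phi(x_{j+1})\le\Psi_j+\tfrac12\sum_{l\le s}\|y_j^l-x_{j+1}\|^2\le\tfrac12(s+1)^2B_j.$$

Let $\lambda=4(s+1)^2$. By (7) and the definition of $\mu$,

$$\begin{aligned}-\gamma_j\phi_j&\le\gamma_j\big(F^*-F(x_{j+1})\big)+\gamma_jL\|g_j^{s+2}\|\\&\le\frac{\Phi(x_{j+1})+\mu(\lambda\gamma_j)}\lambda+\frac{B_j}8+2L^2\gamma_j^2\\&\le\frac{B_j}4+C\eta_j .\end{aligned}$$

Together with (8), this gives $B_j\le4D\|d_j\|+C\eta_j$. Also $\gamma_j\phi_j\le D\|d_j\|$ by (8). Hence (11) holds.

Lemma 3.4 and (9) now yield

$$\gamma_n\big(F(x_{n+1})-F^*\big)\le\frac{CD^2}n+CD\sqrt{\frac{\eta_n}n}-\eta_n+\frac32L^2\gamma_n^2 .$$

The two middle terms sum to at most $C^2D^2/(4n)$. This proves (16).

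In class $\mathsf P$, the function $\Phi$ is a nonnegative combination of squared distances to convex sets containing $x^*$. For $y\in X_0$ and $y'=(x^*+y)/2$, convexity therefore gives

$$\Phi(y')\le\tfrac14\Phi(y),\qquad F^*-F(y')\ge\tfrac12\big(F^*-F(y)\big).$$

It follows that $\mu(2\gamma)\le4\mu(\gamma)$, and so $\eta(2\gamma)\le4\eta(\gamma)$. □

The same criterion applies to individual instances outside $\mathsf P$.

**Corollary 3.7** *Consider an instance in $\mathsf M$ for which $X_0$, the $f_i$ and the $\psi_{i,l}$ are semialgebraic. Then* (16) *holds for every $b\in(0,1)$, with a constant depending on the instance.*

*Proof* The function $\eta$ is positive and continuous on $(0,\infty)$, and it is semialgebraic by the Tarski–Seidenberg theorem. Its Puiseux expansion gives $\eta(\gamma)\sim c\gamma^q$ as $\gamma\downarrow0$, for some $c>0$ and some rational $q$. Since $0\le\mu(\gamma)\le LD\gamma$, we also have $\eta(\gamma)\sim L^2\gamma^2$ as $\gamma\to\infty$. Hence $\eta(2\gamma)/\eta(\gamma)$ is bounded, and Theorem 3.6 applies. □

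## 4 Worst-case examples

In each example, $n$ is a given large integer and the instance may depend on $n$. Implied constants may depend on $a$ and $b$. Rescaling the space and the objectives only changes $a$, so it suffices to treat $L=2$ and $D=4$. All examples have $s=1$, and hence they are admissible for every $s$. We write $t_+=\max\{t,0\}$.

**Example 4.1** (Projections)

(a) Take $m=1$, $T=\mathrm{Id}$, $X_0=[0,1]$, $x_1=1$ and $f(x)=\ell x$, where $\ell=(2\sum_{j<n}\gamma_j)^{-1}$. Then $x_n=1/2$, so $F(x_n)-F^*\asymp n^{b-1}$.

(b) Take two users with equal weights, $T_i=\mathrm{Id}$, $X_0=[0,1]$, $f_1(x)=2x$ and $f_2(x)=-x$. Then $x_{n-1,2}\ge\gamma_{n-1}$, so $F(x_n)-F^*\ge\gamma_{n-1}/4$.

(c) Take $m=1$, $X_0=[0,1]\times\{0\}$, $x_1=(1,0)$ and $f(u,t)=-u$. Let $T$ project onto the line through the origin at angle $\alpha$ to $X_0$, where $\sin^2\alpha=\gamma_n$. Since $\cos^2\alpha+\gamma_j\ge1$ for $j\le n$, we have $x_n=x_1$. Thus $R(x_n)=\gamma_n$. Here $F(x_n)-F^*=-1$, so there is no uniform rate for the absolute objective error.

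**Example 4.2** (A proximal mapping in $\mathbb R^2$)

Assume $b>1/3$. For smaller $b$, Example 4.1(b) already gives the required bound. Put

$$\sigma=\frac{b\gamma_n}n,\quad W=\big\lceil\sqrt{3/\sigma}\,\big\rceil,\quad q=n-1-W,\quad\varepsilon=\frac1{2W\gamma_q},\quad\tau=(1-\varepsilon)\gamma_q .$$

Then $W=o(n)$ and $\varepsilon\asymp n^{-(1-b)/2}$. Take $m=1$,

$$X_0=\{(u,t):0\le t\le u\le1\},\qquad f(u,t)=\varepsilon u-t,\qquad x_1=(1,1),$$

and let $T$ be the proximal mapping of $(u,t)\mapsto\tau|t|$. Then $F^*=0$, and $x_j=(u_j,t_j)$ satisfies

$$x_{j+1}=P_{X_0}\big(u_j-\varepsilon\gamma_j,\ (t_j-\tau)_++\gamma_j\big).$$

For $j\le q$, the vector $(-\varepsilon\gamma_j,\gamma_j-\tau)$ is normal to $X_0$ at $(1,1)$. Hence $x_{q+1}=(1,1)$.

On $[0,1]\times[0,\infty)$, the projection $P_{X_0}$ does not decrease the first coordinate and does not increase the second. Over the remaining $W$ steps we therefore have

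$$u_{j+1}\ge u_j-\varepsilon\gamma_j\ge\tfrac12,\qquad t_{j+1}\le\max\{\gamma_j,\ t_j+\gamma_j-\tau\}.$$

Since $\gamma_j-\tau\le\varepsilon\gamma_q-(j-q)\sigma$,

$$\sum_{j=q+1}^{n-1}(\gamma_j-\tau)\le\tfrac12-\tfrac12\sigma W^2\le-1 .$$

The summands decrease, so every tail of this sum is nonpositive. Unrolling the recursion gives $t_n\le\gamma_q$. Hence

$$F(x_n)-F^*\ge\varepsilon/2-\gamma_q\asymp n^{-(1-b)/2}.$$

**Example 4.3** (A firmly nonexpansive operator in $\mathbb R^3$)

Slow rotations are a standard source of lower bounds for averaged iterations; see [8]. Here the rotation must also survive the large early stepsizes. We let it begin in a level plane of $f$, and we make its plane tilt as the stepsize decreases.

*The instance.* Write points as $(w,z)\in\mathbb R^2\times\mathbb R$. Put $\theta=n^{-1/2}$, $\alpha=1/10$ and $c=\theta(\cos\alpha,\sin\alpha)$. For $w\ne0$ and $z>0$, let $\hat w=w/\|w\|$ and

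$$A(w,z)=\big(\theta z\hat w-c,\ \theta(1-\|w\|)\big).$$

This is the saddle operator of the Lagrangian $\theta z(\|w\|-1)-\langle c,w\rangle$. It is monotone, because

$$\langle A(w,z)-A(w',z'),(w-w',z-z')\rangle=\theta z\big(\|w'\|-\langle\hat w,w'\rangle\big)+\theta z'\big(\|w\|-\langle\hat w',w\rangle\big)\ge0.$$

Let $T$ be the resolvent of a maximally monotone extension of $A$. Then $T(y+Ay)=y$ on the domain of $A$. Take $m=1$, $N=\lceil n/2\rceil$ and

$$X_0=[0,2]\times[-\theta\sin\alpha,1]\times[0,2],\qquad f(w,z)=\ell w^{(2)},\qquad\ell=\min\Big\{1,\frac{\theta\sin\alpha}{10\gamma_N}\Big\}.$$

The point $(\cos\alpha,\sin\alpha,1)$ belongs to $X$, so $F^*\le\ell\sin\alpha$.

*An auxiliary sequence.* Write

$$c_j:=\big(\theta\cos\alpha,\ (\theta\sin\alpha-\ell\gamma_j)_+\big)=\theta\beta_j(\cos\alpha_j,\sin\alpha_j).$$

The sequences $\alpha_j\in[0,\alpha]$ and $\beta_j\in[\cos\alpha,1]$ are nondecreasing. Define $y_j=(w_j,z_j)$, with $w_j=r_j(\cos\varphi_j,\sin\varphi_j)$, by $\varphi_1=0$ and

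$$\varphi_{j+1}=\arg(w_j+c_j),\qquad r_{j+1}+\theta z_{j+1}=\|w_j+c_j\|,\qquad z_{j+1}+\theta(1-r_{j+1})=z_j. \tag{17}$$

Put $\zeta_j=(r_j-1)+\mathrm i(z_j-\beta_j)\in\mathbb C$. Choose $r_1$ and $z_1$ so that $|\zeta_1|=1/2$ and $(1-\mathrm i\theta)^{1-n}\zeta_1$ is real and positive. We claim that $0\le\varphi_j\le\alpha_j$ and

$$\big|\zeta_j-(1-\mathrm i\theta)^{1-j}\zeta_1\big|\le2\alpha\varphi_j+\beta_j-\beta_1\le\tfrac1{40}. \tag{18}$$

These bounds imply $r_j,z_j\in[1/4,7/4]$.

The claim is clear for $j=1$. Suppose it holds for $j$. The angles $u=\varphi_{j+1}-\varphi_j$ and $v=\alpha_j-\varphi_{j+1}$ are then nonnegative, their sum is at most $\alpha$, and

$$r_j\sin u=\theta\beta_j\sin v. \tag{19}$$

The defect $\delta_j=r_j+\theta\beta_j-\|w_j+c_j\|$ therefore satisfies

$$0\le\delta_j=r_j(1-\cos u)+\theta\beta_j(1-\cos v)=r_j\sin u\,\big(\tan\tfrac u2+\tan\tfrac v2\big)\le2\alpha u.$$

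By (17),

$$\zeta_{j+1}=\frac{\zeta_j-\delta_j}{1-\mathrm i\theta}-\mathrm i(\beta_{j+1}-\beta_j).$$

This proves the claim for $j+1$.

*The orbit.* Put $x_j=y_j+Ay_j$. Then $x_1\in X_0$ and $Tx_j=y_j$. By (17),

$$x_{j+1}=(w_j+c_j-c,\ z_j)=y_j-\min\{\ell\gamma_j,\theta\sin\alpha\}\,(0,1,0).$$

If $\ell\gamma_j\ge\theta\sin\alpha$, then $\alpha_j=0$, and hence $w_j^{(2)}=0$. Otherwise $y_j-\ell\gamma_j(0,1,0)\in X_0$. In both cases $x_{j+1}=P_{X_0}(Tx_j-\gamma_j\nabla f)$. Thus $(x_j)$ is generated by Algorithm 1.

*The error at time $n$.* Since $|1-\mathrm i\theta|^{1-n}\ge e^{-1/2}$, estimate (18) gives $r_n\ge5/4$. By (19),

$$\varphi_{j+1}-\varphi_j\ge\tfrac\theta4(\alpha_j-\varphi_{j+1})\ge\tfrac\theta4(\alpha_N-\varphi_n)\qquad(N\le j<n).$$

Summing gives $\varphi_n\ge\alpha_N-O(n^{-1/2})$. The choice of $\ell$ ensures $\sin\alpha_N\ge\frac9{10}\sin\alpha$. Finally, $\|x_n-y_n\|=O(\theta)$. Therefore

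$$F(x_n)-F^*\ge\ell\big(\tfrac18\sin\alpha-O(n^{-1/2})\big)\asymp\min\{1,n^{b-1/2}\}.$$

**Example 4.4** (The residual for firmly nonexpansive operators)

Let $W=\lceil128\sqrt n\rceil$, and let $S$ be the cyclic coordinate shift on $\mathbb R^{n+W}$. Let $v$ be the unit vector whose first $W$ entries equal $W^{-1/2}$. Put $\kappa_j=\lfloor(j-1)/4\rfloor$, $c=S^{\kappa_n}v$ and $\alpha=(8W)^{-1/2}$.

Work in $\mathbb R^{n+W}\times\mathbb R$, and let $X_0$ be the unit ball of the first factor. Take two users with equal weights, $f_1=f_2=0$ and $x_1=v$. Let $T_1(x,z)=(\frac12(x+Sx),z)$, and let $T_2$ project onto the half-space $\{(x,z):\alpha(\langle c,x\rangle-\frac14)\le z\}$. Then $0\in X$.

With $\bar T=\frac34\mathrm{Id}+\frac14S$, we have $\|x_{j+1}-\bar Tx_j\|\le\alpha^2/2$. This difference vanishes when $\langle c,x_j\rangle\le1/4$.

The vector $\xi_j=\bar T^{j-1}v$ equals $\mathbb E\,S^Zv$, where $Z$ is binomial with parameters $j-1$ and $1/4$. For $j\le n$, Jensen's inequality gives

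$$\|\xi_j-S^{\kappa_j}v\|^2\le\frac{2\,\mathbb E|Z-\kappa_j|}W\le\frac{2\sqrt n}W\le\frac1{64}.$$

For $j\le n-4W$, the vectors $S^{\kappa_j}v$ and $c$ have disjoint supports. Thus $\langle c,\xi_j\rangle\le1/8$, and $x_j=\xi_j$ by induction. Since $\|\bar T\|\le1$, it follows that $\|x_n-\xi_n\|\le2W\alpha^2=1/4$. Hence $\langle c,x_n\rangle\ge5/8$, and

$$R(x_n)\ge\frac{\alpha^2}{2(1+\alpha^2)}\Big(\frac38\Big)^2\asymp n^{-1/2}.$$

**Example 4.5** (A strongly quasi-nonexpansive operator in $\mathbb R^2$)

Identify $\mathbb R^2$ with $\mathbb C$. Take $m=1$, the unit disk as $X_0$, $x_1=1$ and $f(x)=(\operatorname{Im}x-\frac14)_+$. Put $\delta=n^{-2}$ and $\xi_j=(1+\delta\frac{\mathrm i-1}2)^{j-1}$. The moduli $|\xi_j|$ decrease strictly, and $|\xi_j-1|\le1/n$ for $j\le n$.

Choose a continuous function $\lambda:[0,\infty)\to[\delta,1]$ equal to $1$ on $[0,|\xi_{n-1}|]$ and to $\delta$ on $[|\xi_{n-2}|,\infty)$. Define

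$$Tx=\Big(1+\lambda(|x|)\frac{\mathrm i-1}2\Big)x.$$

Then $T$ is continuous, $\operatorname{Fix}T=\{0\}$, and

$$|Tx|^2+|Tx-x|^2=(1-\lambda+\lambda^2)|x|^2\le|x|^2.$$

So (A1) holds. We have $x_j=\xi_j$ for $j\le n-1$, and $x_n=\frac{1+\mathrm i}2+o(1)$. Consequently, both $R(x_n)$ and $F(x_n)-F^*$ equal $\frac14+o(1)$.

The examples complete the classification.

**Theorem 4.6** *Fix $a,L,D>0$, $0<b<1$ and an integer $s\ge1$. For each of the classes $\mathsf P,\mathsf M,\mathsf N,\mathsf Q$, take the suprema of $R(x_n)$ and of $F(x_n)-F^*$ over all instances in the class and all starting points, with arbitrary $k$, $m$ and weights. For all large $n$, these suprema lie between positive constant multiples of the entries of Table 1. The constants depend only on $a,b,s,L,D$.*

*The same orders hold under the restrictions $k\le3$ and $m\le2$, with the possible exception of the residual in class $\mathsf N$ when $b>1/2$.*

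*Proof* Theorems 3.3, 3.5 and 3.6 give the upper bounds for the first three classes. In class $\mathsf Q$, assumptions (A1)–(A3) give $R(x_n)\le sD^2$ and $F(x_n)-F^*\le LD$. The lower bounds follow from Examples 4.1–4.5 and the inclusions between the classes. □

In particular, the best stepsize exponents for the objective are $b=1/2$ in class $\mathsf P$, $b=1/3$ in class $\mathsf M$ and $b=1/4$ in class $\mathsf N$. For class $\mathsf N$, we have not determined the objective rate in dimensions below three, or the residual rate in fixed dimension when $b>1/2$.
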